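# Linear Regularity, Exponential Localization and the SECQ for Locally Coupled Systems of Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place a reflexive Banach space at each vertex of a graph of bounded degree, and consider intersecting closed convex sets each of which involves only the coordinates near one vertex. We prove that linear regularity in a single $\ell_p$-norm implies a pointwise error bound, in which the effect of a violated constraint decays exponentially with distance. No interior point, smoothness or polyhedrality is assumed. We deduce that linear regularity is independent of $p$ exactly on the graphs of subexponential growth. In the supremum norm, it can be ensured from the subsystems on balls of one radius exactly on the graphs with property A. For translation-invariant systems on $\mathbb Z^n$ with finitely many sets per vertex and a bounded or conic intersection, it is equivalent to the series form of the sum of epigraphs constraint qualification.

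**Key words:** System of closed convex sets, linear regularity, error bound, exponential decay, strong conical hull intersection property.

**AMS(MOS) Subject Classifications.** Primary, 90C25; 90C34. Secondary, 52A05; 47B37; 65K05

## 1 Introduction

A family $\{C_i:i\in I\}$ of closed convex sets with nonempty intersection $C$ (a CCS-system) is linearly regular if the distance to $C$ is at most a constant times the largest distance to the sets $C_i$. The best constant is called the modulus. For a finite system the choice of the norm, and of the way in which the distances are aggregated, affects only the size of the modulus. For an infinite system, or for finite systems of growing size, this choice becomes part of the problem. Convergence theory usually asks for an estimate in the Euclidean norm, whereas what one can verify directly is often an estimate in the supremum norm.

The subject goes back to the error bounds of Hoffman [10] and Robinson [14]. Bauschke and Borwein [2] made linear regularity the basis of the linear convergence of projection methods, and its relation to the strong CHIP of [7] was clarified in [3, 4]. Li, Ng and Pong [12] treated infinite systems in normed spaces by means of the sum of epigraphs constraint qualification (SECQ),
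$$\operatorname{epi}\sigma_C=\sum_{i\in I}\operatorname{epi}\sigma_{C_i},\tag{1.1}$$
where $\sigma$ denotes the support function; see also [23]. They studied how (1.1) is related to linear regularity and when it follows from properties of finite subfamilies. The following is [12, Corollary 5.1].

**Theorem 1.1.** *Let $\{D,C_i:i\in I\}$ be a CCS-system whose members contain $0$, with $I$ a compact metric space. Suppose that*

**(a)** *$D$ has finite dimension $m$;*

**(b)** *$i\mapsto(\operatorname{span}D)\cap C_i$ is lower semicontinuous;*

**(c)** *$D$ meets $\bigcap_{i\in J}\operatorname{int}C_i$ whenever $|J|\le m+1$.*

*Then the system satisfies the SECQ.*

Condition (a) excludes the infinite systems arising from an infinite time horizon, an unbounded grid or an infinite network. These systems have another structure: each constraint involves only a few neighboring variables. For linear equations with a unique solution, this structure is known to have strong consequences. We recall a result of Tessera [21]; see also [1, 16, 17].

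**Theorem 1.2.** *Let $A$ be a band matrix with bounded entries, indexed by a doubling discrete metric space. If $A$ is bounded below on $\ell_p$ for one $p\in[1,\infty]$, then it is bounded below on every $\ell_q$.*

Moreover, the inverse of a well-conditioned band matrix decays exponentially away from the diagonal [6]. Nonlinear versions are known for strictly monotone smooth maps [20], and for the sensitivity of smooth programs under linear independence and strong second-order conditions [18]. All these results rest on an inverse operator. A system of convex constraints has none: $C$ is usually large, the active constraints change from point to point, and they may be dependent or nonsmooth.

In this paper we show that the error bound itself suffices. Let $r_u(x)$ be the violation by $x$ of the constraints attached to a vertex $u$ of a graph $G$. Call the system $p$-regular if the $\ell_p$-distance from $x$ to $C$ is at most a constant times $\|r(x)\|_p$. Our main results can be summarized as follows; the precise definitions are in sections 2, 4 and 5.

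**Theorem 1.3.** *Let $G$ have subexponential growth. For a local CCS-system on $G$ with finitely many sets at each vertex, the following statements are equivalent.*

**(i)** *The system is $p$-regular for some $p\in[1,\infty]$.*

**(ii)** *The system is $p$-regular for all $p\in[1,\infty]$, with a common constant.*

**(iii)** *There are $M>0$ and $\theta\in(0,1)$ such that each bounded $x$ admits $c\in C$ with*
$$\|x_v-c_v\|\le M\sum_u\theta^{d(u,v)}r_u(x)\quad\text{for every vertex }v.$$

**(iv)** *For one radius $L$, the finite subsystems on the balls of radius $L$ satisfy the test (4.2).*

**(v)** *The SECQ holds with series of multipliers that decay exponentially away from the support of the functional.*

*If $G=\mathbb Z^n$, the system is invariant under a nonzero translation, and $C$ is the sum of a bounded set and a convex cone, then these statements are also equivalent to*

**(vi)** *The SECQ holds with absolutely convergent series.*

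In section 3 we prove the pointwise bound, with explicit constants, and show that (i)⇒(ii) fails on every graph of exponential growth. In section 4 we determine the graphs on which finite subsystems suffice in the supremum norm. On $\mathbb Z^n$ we obtain a threshold that is sharp up to an additive $1/2$. Section 5 is concerned with the SECQ. In section 6 we derive from an interior-point condition a Euclidean error bound, and a linear rate for simultaneous projections, neither of which depends on the number of sets.

We use three ideas from other areas. Conjugation by slowly varying weights is due to Combes and Thomas [5]. The passage from a cone of weighted inequalities to a pointwise one is in the spirit of Rubio de Francia [15]. Thresholds on finite blocks are known for spectral gaps [9, 11] and for the stability of matrices [19, 21]. The new step, Lemma 3.1, is a substitute for conjugation that works for convex sets, which multiplication by a weight does not preserve.

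## 2 Notations and preliminary results

Throughout, $G$ is a connected graph with a finite or countable vertex set $V$ and path distance $d$. We write $B(v,L)$ for the closed ball and set
$$N(u)=B(u,1),\qquad \beta(L)=\sup_v|B(v,L)|,\qquad\Delta=\beta(1).$$
We assume that $\Delta<\infty$. The graph has *subexponential growth* if $\beta(L)^{1/L}\to1$. In this case
$$S(\theta):=\sup_v\sum_u\theta^{d(u,v)}\le\sum_{L\ge0}\beta(L)\theta^L<\infty\quad\text{for each }\theta\in(0,1).$$
For the nearest-neighbor graph $\mathbb Z^n$ we have $\Delta=2n+1$ and $S(\theta)=\big(\frac{1+\theta}{1-\theta}\big)^n$.

Each $v\in V$ carries a real reflexive Banach space $X_v$, which may be $\{0\}$. For $x\in\prod_vX_v$, let $|x|$ be the function $v\mapsto\|x_v\|$. Let $X^p$ be the space of those $x$ for which $\|x\|_p:=\|\,|x|\,\|_{\ell_p}$ is finite, and let $d_p(x,A)=\inf_{a\in A}\|x-a\|_p$. Scalar functions on $V$ multiply points coordinatewise.

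**Definition 2.1.** *A family $\{C_i:i\in I\}$ in $X^\infty$ is a* local CCS-system *on $G$ if $I$ is a disjoint union of (possibly empty) sets $I_u$, $u\in V$, and for each $i\in I_u$,*
$$C_i=\{x\in X^\infty: x|_{N(u)}\in\widehat C_i\},$$
*where $\widehat C_i$ is a closed convex subset of $\prod_{v\in N(u)}X_v$ containing $0$.*

The condition $0\in C:=\bigcap_iC_i$ is arranged by translating a bounded common point to the origin. Constraints of any fixed range are covered by adding edges to $G$. For $J\subseteq V$, the *subsystem on $J$* consists of the sets $C_i$ with $i\in I_u$, $u\in J$. Its intersection is denoted by $C(J)$.

The *residual* of $x$ is the function $r(x)$ on $V$ given by
$$r_u(x)=\sup_{i\in I_u}d_\infty(x,C_i),\qquad \sup\emptyset:=0.$$
Each $r_u$ is convex, vanishes at $0$ and satisfies
$$|r_u(x)-r_u(z)|\le\max_{v\in N(u)}\|x_v-z_v\|.\tag{2.1}$$
We shall often use the inequality $\big\|\big(\max_{v\in N(u)}f_v\big)_u\big\|_p\le\Delta\|f\|_p$, valid for $f\ge0$.

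**Definition 2.2.** *For $1\le p\le\infty$, the* $p$-modulus *$\gamma_p$ is the infimum of the numbers $\gamma>0$ such that*
$$d_p(x,C)\le\gamma\|r(x)\|_p\quad\text{for all }x\in X^p.$$
*The system is* $p$-regular *if $\gamma_p<\infty$.*

Since $\|r(x)\|_\infty=\sup_id_\infty(x,C_i)$, $\infty$-regularity is linear regularity in $X^\infty$ in the sense of [12, Definition 4.1].

**Lemma 2.1.** *Let $c\in C$, $x\in X^\infty$ and $\varphi:V\to[0,1]$. Then*
$$r_u\big(c+\varphi(x-c)\big)\le\varphi_ur_u(x)+\max_{v\in N(u)}|\varphi_v-\varphi_u|\,\|x_v-c_v\|.$$

*Proof.* By convexity, $r_u(c+\varphi_u(x-c))\le\varphi_ur_u(x)$. Now apply (2.1). □

**Lemma 2.2.** *Let $\{c^k\}\subseteq C$ be bounded at each coordinate. Then a subsequence converges weakly at each coordinate to a point $c$ with $r(c)=0$.*

*Proof.* Use reflexivity and a diagonal argument, and note that each $\widehat C_i$ is weakly closed. □

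**Lemma 2.3.** *Let $M\ge0$ and $0\le t<1$. Suppose that each $x\in X^p$ admits $z\in X^p$ with $\|z-x\|_p\le M\|r(x)\|_p$ and $\|r(z)\|_p\le t\|r(x)\|_p$. Then $\gamma_p\le M/(1-t)$.*

*Proof.* Iterating $x\mapsto z$ gives a Cauchy sequence of length at most $M\|r(x)\|_p/(1-t)$. Its limit lies in $C$ by (2.1). □

## 3 Linear regularity and exponential localization

A function $w:V\to(0,\infty)$ is called an *$\varepsilon$-weight* if $w_v\le(1+\varepsilon)w_u$ for all adjacent $u,v$. In this case
$$|w_v-w_u|\le\varepsilon\min\{w_u,w_v\}\quad\text{for adjacent }u,v,\tag{3.1}$$
and $w^t$ is an $\varepsilon$-weight whenever $|t|\le1$. The next lemma shows that such a weight at most doubles the modulus, however large its total oscillation may be.

**Lemma 3.1.** *Let $\max\{1,\gamma_p\}\le\gamma<\infty$ and $0<\varepsilon\le1/(16\Delta\gamma)$. Let $w$ be an $\varepsilon$-weight with $0<\inf w\le\sup w<\infty$. Then*
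$$\inf_{c\in C}\|w(x-c)\|_p\le2\gamma\|w\,r(x)\|_p\quad\text{for all }x\in X^p.\tag{3.2}$$

*Proof.* Let $\Lambda(w)$ be the least constant that can replace $2\gamma$ in (3.2). We claim that
$$\Lambda(w)\le4\gamma\ \Longrightarrow\ \Lambda(w)\le2\gamma.\tag{3.3}$$
Granting this, choose $k$ with $(\sup w/\inf w)^{1/k}\le2$. Then $\Lambda(w^0)\le\gamma$ and $\Lambda(w^{(j+1)/k})\le2\Lambda(w^{j/k})$. Applying (3.3) successively to $w^{1/k},w^{2/k},\dots,w$ proves the lemma.

To prove (3.3), we may assume that $w\le1$. Put $s=\inf w$, fix $x\in X^p$, and write
$$a=\|w\,r(x)\|_p,\qquad m=\inf_{c\in C}\|w(x-c)\|_p.$$
Let $\delta>0$ and choose $c\in C$ with $\|w(x-c)\|_p\le m':=m+\delta$.

First we contract $x$ towards $c$ by setting $y=c+w(x-c)\in X^p$. Lemma 2.1 and (3.1) give $\|r(y)\|_p\le a+\varepsilon\Delta m'$. Hence there is $c'\in C$ such that
$$\|y-c'\|_p\le b:=\gamma a+\frac{m'}{16}+\delta.$$
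In particular, $\|c'-c\|_p\le m'+b$.

Next we move from $c$ towards $c'$ with the reciprocal weight. Let $\varphi=s/w\le1$ and $z=c+\varphi(c'-c)$. Since $r(c')=0$ and $w_u|\varphi_v-\varphi_u|\le\varepsilon s$ for $v\in N(u)$, Lemma 2.1 yields
$$\|w\,r(z)\|_p\le\varepsilon s\Delta(m'+b).\tag{3.4}$$
On the other hand,
$$w(x-z)=w(x-c)-s(c'-c)=(1-s)\,w(x-c)+s(y-c').\tag{3.5}$$
By (3.4), (3.5) and the assumption $\Lambda(w)\le4\gamma$,
$$m\le\|w(x-z)\|_p+4\gamma\|w\,r(z)\|_p\le(1-s)m'+sb+\frac s4(m'+b).$$
Let $\delta\downarrow0$ and divide by $s$. We obtain $3m\le5(\gamma a+m/16)$, so $m\le\frac{80}{43}\gamma a\le2\gamma a$. This proves (3.3). □

The point supplied by Lemma 3.1 depends on the weight. We now find one point that serves for weights centered at all the vertices.

**Theorem 3.1.** *Let $\max\{1,\gamma_p\}\le\gamma<\infty$, $0<\varepsilon\le1/(16\Delta\gamma)$ and $\theta=1/(1+\varepsilon)$. Suppose that either*

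**(a)** *$x\in X^p$, or*

**(b)** *$x\in X^\infty$ and $G$ has subexponential growth.*

*Then there exists $c\in C$ such that*
$$\big\|\theta^{d(\cdot,v)}(x-c)\big\|_p\le2\gamma\,\big\|\theta^{d(\cdot,v)}r(x)\big\|_p\quad\text{for every }v\in V.\tag{3.6}$$
*In particular,*
$$\|x_v-c_v\|\le2\gamma\sum_u\theta^{d(u,v)}r_u(x)\quad\text{for every }v\in V.\tag{3.7}$$

*Proof.* Write $R_v=\|\theta^{d(\cdot,v)}r(x)\|_p$. In both cases $R$ is a bounded function. Hence any $c$ satisfying (3.6) is bounded, and it belongs to $C$ as soon as $r(c)=0$. Let $V_k$ be finite sets increasing to $V$.

Suppose first that $p=\infty$. For $\eta>0$, the function $w=1/(R+\eta)$ is an $\varepsilon$-weight, bounded above and away from zero, and $\|w\,r(x)\|_\infty<1$. By Lemma 3.1 there is $c^\eta\in C$ with $|x-c^\eta|\le2\gamma(R+\eta)$. Since $\theta^{d(u,v)}R_u\le R_v$, the point $c^\eta$ satisfies (3.6) up to the error $2\gamma\eta$. Let $\eta\downarrow0$ and apply Lemma 2.2 and the weak lower semicontinuity of the norms.

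Suppose next that $p<\infty$ and (a) holds. On $C\cap X^p$ consider the finite convex functions
$$f_v(c)=\big\|\theta^{d(\cdot,v)}(x-c)\big\|_p^p-(2\gamma R_v)^p.$$
Let $\pi$ be a probability vector on $V_k$, and put $W=\sum_v\pi_v\theta^{p\,d(\cdot,v)}$. For each $\eta>0$, the function $(W+\eta)^{1/p}$ is an $\varepsilon$-weight to which Lemma 3.1 applies. Therefore
$$\inf_c\sum_v\pi_vf_v(c)=\inf_c\sum_uW_u\big(\|x_u-c_u\|^p-(2\gamma)^pr_u(x)^p\big)\le\eta(2\gamma)^p\|r(x)\|_p^p.$$
Letting $\eta\downarrow0$, we get
$$\inf_c\sum_v\pi_vf_v(c)\le0\quad\text{for every }\pi.\tag{3.8}$$

The set
$$\{t\in\mathbb R^{V_k}:\text{ there is }c\text{ with }t_v>f_v(c)\text{ for all }v\in V_k\}$$
is open, convex and stable under the addition of nonnegative vectors. If it missed $(1/k,\dots,1/k)$, separation would give a probability vector $\pi$ with $\sum_v\pi_vf_v\ge1/k$, contrary to (3.8). Thus there is $c^k\in C$ with $f_v(c^k)<1/k$ for all $v\in V_k$. This sequence is bounded at each coordinate. Lemma 2.2 and Fatou's lemma give (3.6).

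Finally, suppose that $p<\infty$ and (b) holds. Apply case (a) to $x^k=1_{V_k}x$, obtaining points $c^k$. We have $r(x^k)\le\|x\|_\infty$ and $r(x^k)\to r(x)$ pointwise. Since $S(\theta)<\infty$, dominated convergence gives $\|\theta^{d(\cdot,v)}r(x^k)\|_p\to R_v$. Lemma 2.2 and Fatou's lemma again give (3.6).

Inequality (3.7) follows because the left-hand side of (3.6) is at least $\|x_v-c_v\|$ and $\|\cdot\|_p\le\|\cdot\|_1$. □

**Theorem 3.2.** *The following assertions hold.*

**(i)** *Suppose that $G$ has subexponential growth, and let $p,\gamma,\theta$ be as in Theorem 3.1. Then*
$$\gamma_q\le2\gamma\,S(\theta)^{1/\min\{p,q\}}\quad\text{for all }q\in[1,\infty].\tag{3.9}$$
*In particular, on $\mathbb Z^n$,*
$$\gamma_q\le2\gamma\big(1+32(2n+1)\gamma\big)^{n/\min\{p,q\}}.\tag{3.10}$$

**(ii)** *If $G$ does not have subexponential growth, then for each $q<\infty$ there is a local system of linear equations on $G$, with $X_v=\mathbb R$, such that $\gamma_\infty<\infty=\gamma_q$.*

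*Proof.* **(i)** Let $s=\min\{p,q\}$; we may assume that $s<\infty$. For $x\in X^q$, the point $c$ of Theorem 3.1 satisfies
$$\|x_v-c_v\|^s\le(2\gamma)^s\sum_u\theta^{d(u,v)}r_u(x)^s.$$
The kernel $\theta^{d(u,v)}$ has row and column sums at most $S(\theta)$, so its norm on $\ell_{q/s}$ is at most $S(\theta)$. This gives (3.9). For (3.10), take $\varepsilon=1/(16\Delta\gamma)$.

**(ii)** Since $\beta$ is submultiplicative, there is $\lambda>1$ with $\beta(L)\ge\lambda^L$ for all $L$. Fix $\mu\in(1,\lambda)$, and let $F\subseteq V$ be finite. Take a ball of radius $L$ with at least $\lambda^L$ vertices, and delete $F$ from a shortest-path spanning tree of this ball. At most $\Delta|F|+1$ rooted trees remain, each of height at most $L$. For large $L$, one of them has at least $\mu^L$ vertices. By induction, $G$ contains disjoint finite rooted trees $T_k$ of height at most $L_k$, with $|T_k|\ge\mu^{L_k}$ and $L_k\to\infty$.

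Choose $t\in(0,1)$ with $t\mu^{1/q}>1$. Impose $x_v=0$ at each root, and $x_v=tx_{v'}$ at each other vertex $v$ of a tree, where $v'$ is the parent of $v$. Then $C$ consists of the points vanishing on all the trees. Induction on the depth gives $|x_v|\le2\|r(x)\|_\infty/(1-t)$ on the trees, so $\gamma_\infty<\infty$.

Now let $x_v=t^{\operatorname{depth}(v)}$ on $T_k$ and $x_v=0$ elsewhere. Then $\|r(x)\|_q=1$, while $d_q(x,C)\ge(t\mu^{1/q})^{L_k}$. Hence $\gamma_q=\infty$. □

For matrices on a regular tree, the dependence on $p$ was already noted in [21].

**Remark 3.1.** The proofs of Theorems 3.1 and 3.2(i) use only that $r_u$ is convex, nonnegative, zero at $0$ and satisfies (2.1). They therefore apply to the residuals $\max\{g_u,0\}$ of a system of local, $1$-Lipschitz convex inequalities $g_u\le0$, and in particular to Hoffman's error bound.

The following example shows that the exponent $n+1$ in (3.10), for $p=\infty$ and $q=1$, cannot be lowered when the dimensions of the $X_v$ are unrestricted.

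**Example 3.1.** On $\mathbb Z^n$, let $X_0=\mathbb R^L$ with the maximum norm and coordinates $\xi_1,\dots,\xi_L$, and let $X_v=\mathbb R$ for $v\ne0$. At the origin impose $\xi_1=0$ and $\xi_{j+1}=\xi_j$. At each $v\in B(0,L)\setminus\{0\}$ impose $x_v=x_{v'}$, where $v'$ is a fixed neighbor closer to $0$ and $x_0$ is read as $\xi_L$. Then $\gamma_\infty\le4L$. The point with $\xi_j=j$, $x_v=L$ on the rest of the ball and $x_v=0$ outside it has $\|r(x)\|_1=1$. Hence $\gamma_1\ge L\,|B(0,L)|$, which is of order $L^{n+1}$.

## 4 Finite subsystems and linear regularity

Let $\Gamma(L)\in[0,\infty]$ be the least constant such that
$$d_\infty\big(x,C(B(a,L))\big)\le\Gamma(L)\|r(x)\|_\infty\quad\text{for all }a\in V,\ x\in X^\infty.$$
Then $\Gamma(L)$ is nondecreasing and $\Gamma(L)\le\gamma_\infty$. Also, $\Gamma(L)$ is at most the supremum of the $\infty$-moduli of the subsystems on the balls of radius $L$. These subsystems are finite if each $I_u$ is finite.

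We compare $\Gamma(L)$ with the number
$$\kappa(L)=\inf_\mu\ \sup_{d(u,v)=1}\|\mu_u-\mu_v\|_1,$$
where the infimum is over all families of probability measures $\mu_v$ supported in $B(v,L)$. The graph has Yu's *property A* [22] if and only if $\kappa(L)\to0$; see [13]. Graphs of subexponential growth have this property. Indeed, it suffices to truncate the measures proportional to $\theta^{d(\cdot,v)}$, with $\theta$ close to $1$.

**Lemma 4.1.** *Let $\mu_v$, $v\in V$, be finitely supported probability measures on $V$. Let $x,y^a\in X^\infty$ satisfy $r_u(x+y^a)=0$ whenever $\mu_u(a)>0$. Define $z_v=x_v+\sum_a\mu_v(a)y^a_v$. Then*
$$r_u(z)\le\max_{v\in N(u)}\sum_a|\mu_v(a)-\mu_u(a)|\,\|y^a_v\|.\tag{4.1}$$

*Proof.* By convexity, $r_u$ vanishes at $x+\sum_a\mu_u(a)y^a$. Compare $z$ with this point by (2.1). □

**Theorem 4.1.** *Suppose that, for some $L$,*
$$\Gamma(L)<\infty\quad\text{and}\quad\kappa(L)\Gamma(L)<1.\tag{4.2}$$
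*Then $\gamma_\infty\le\Gamma(L)/(1-\kappa(L)\Gamma(L))$. If $G$ has property A, then (4.2) for some $L$ is also necessary for $\infty$-regularity, and $\gamma_\infty=\lim_L\Gamma(L)$.*

*Proof.* Take $\Gamma>\Gamma(L)$ and $\kappa>\kappa(L)$ with $\kappa\Gamma<1$. Choose measures $\mu_v$ supported in $B(v,L)$ with $\|\mu_u-\mu_v\|_1\le\kappa$ for adjacent $u,v$. Given $x\in X^\infty$, choose $y^a$ with $x+y^a\in C(B(a,L))$ and $\|y^a\|_\infty\le\Gamma\|r(x)\|_\infty$. The point $z$ of Lemma 4.1 satisfies
$$\|z-x\|_\infty\le\Gamma\|r(x)\|_\infty,\qquad\|r(z)\|_\infty\le\kappa\Gamma\|r(x)\|_\infty.$$
Lemma 2.3 gives the bound. The remaining assertions follow from this bound and from $\Gamma(L)\le\gamma_\infty$. □

For the converse we use a theorem of Elek [8, Theorem 1], in the following contrapositive form. If an infinite graph of bounded degree fails property A, then there is $h>0$ with the following property. For each $k$, there is a nonempty finite subgraph $H$ in which every set $E$ of at most $k$ vertices is joined to $V(H)\setminus E$ by at least $h|E|$ edges.

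**Theorem 4.2.** *The following statements are equivalent.*

**(i)** *$G$ has property A.*

**(ii)** *For each $\Gamma>0$ there is $L$ such that a local CCS-system on $G$ is $\infty$-regular whenever all its subsystems on balls of radius $L$ have $\infty$-modulus at most $\Gamma$.*

*Proof.* The implication (i)⇒(ii) follows from Theorem 4.1.

Suppose that (i) fails, so that $G$ is infinite, and let $h$ be as above. We show that (ii) fails for $\Gamma=2\Delta/h$. Given $L$, choose $H$ for $k=\beta(L)$. Let $X_v=\mathbb R^{N(v)}$ with the maximum norm. For $u\ne v$, we regard $x_v(u)$ as a flow from $v$ to $u$. At each $v\in V(H)$ impose the single convex constraint
$$g_v(x):=\psi(x_v(v))+\sum_{u:\,uv\text{ an edge of }H}\big(x_u(v)-x_v(u)\big)\le0,\qquad\psi(t)=\sqrt{1+t^2}-1.$$
Since $g_v$ is $2\Delta$-Lipschitz, $g_v\le2\Delta r_v$.

Let $E_0$ be the intersection of $V(H)$ with a ball of radius $L$, so that $|E_0|\le k$. Form a network by joining a source to each vertex of $E_0$ with capacity $1$, giving each edge of $H$ capacity $1/h$ in both directions, and taking $V(H)\setminus E_0$ as the sink. A cut whose source side meets $V(H)$ in $E\subseteq E_0$ has capacity at least $|E_0\setminus E|+|E|=|E_0|$. By the max-flow min-cut theorem, there is a flow bounded by $1/h$ with net outflow $1$ at each vertex of $E_0$.

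Adding $2\Delta\max_{v\in E_0}r_v(x)$ times this flow to $x$ makes $g_v\le0$ for all $v\in E_0$. Thus every subsystem on a ball of radius $L$ has $\infty$-modulus at most $2\Delta/h$.

However, $\sum_vg_v(x)=\sum_v\psi(x_v(v))$. Hence $c_v(v)=0$ on $V(H)$ for every $c\in C$. Let $x_v(v)=t>0$ on $V(H)$, with all other entries zero. Then $d_\infty(x,C)\ge t$. Each single constraint can be satisfied by changing one flow by $\psi(t)$, so $\|r(x)\|_\infty\le\psi(t)\le t^2/2$. Letting $t\downarrow0$ shows that $\gamma_\infty=\infty$. □

On a lattice the test can be made explicit, and it can be carried out in any of the norms. Let $g_p(L)$ be the supremum of the $p$-moduli of the subsystems on boxes in $\mathbb Z^n$ having at most $2L+1$ points on each side.

**Theorem 4.3.** *Let $G=\mathbb Z^n$. Suppose that, for one $L$, either*

**(a)** *$g_\infty(L)<L+\frac12$, or*

**(b)** *$g_p(L)<\dfrac{L+1}{2^n(2n+1)}$ for some $p<\infty$.*

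*Then the system and its subsystems on all boxes are $q$-regular for every $q\in[1,\infty]$, with a common constant.*

*Proof.* The subsystem on a box inherits the hypothesis. By Theorem 3.2(i), it therefore suffices to bound $\gamma_\infty$, or $\gamma_p$, in terms of the hypothesis alone. Let $Q_a=a+[-L,L]^n$.

In case (a), repeat the proof of Theorem 4.1 with $Q_a$ in place of $B(a,L)$ and with $\mu_v$ uniform on $Q_v$. Then $\|\mu_u-\mu_v\|_1=2/(2L+1)$ for adjacent $u,v$.

In case (b), choose $\Gamma$ strictly between the two sides of the inequality, and put
$$\mu_v(a)=\prod_{j=1}^n\frac{\max\{L+1-|v_j-a_j|,0\}}{(L+1)^2}.$$
Then $\mu_v(a)\le(L+1)^{-n}$. For adjacent $u,v$, the difference $|\mu_v(a)-\mu_u(a)|$ is at most $(L+1)^{-n-1}$, and $\mu_u+\mu_v$ is supported on at most $(2L+2)^n$ points.

Given $x\in X^p$, choose $y^a$ with $x+y^a\in C(Q_a)$ and $\|y^a\|_p\le\Gamma\|1_{Q_a}r(x)\|_p$. The function $F_v=(\sum_a\|y^a_v\|^p)^{1/p}$ satisfies $\|F\|_p\le(2L+2)^{n/p}\Gamma\|r(x)\|_p$. By Hölder's inequality, a sum of at most $(2L+2)^n$ of the numbers $\|y^a_v\|$ is at most $(2L+2)^{n(1-1/p)}F_v$. Hence the point $z$ of Lemma 4.1 satisfies
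$$\|z-x\|_p\le2^n\Gamma\|r(x)\|_p,\qquad\|r(z)\|_p\le\frac{2^n(2n+1)\Gamma}{L+1}\|r(x)\|_p.$$
Lemma 2.3 completes the proof. □

Thus the moduli $g_p(L)$ either stay bounded or grow at least linearly in $L$. The next example shows that $L+\frac12$ cannot be replaced by any number larger than $L+1$.

**Example 4.1.** Let $X_v=\mathbb R$, let $e$ be the first unit vector of $\mathbb Z^n$, and let $C_u=\{x:x_{u-e}=x_u=x_{u+e}\}$. Then $r_u(x)$ is half the oscillation of these three values. On each line parallel to $e$, a box involves at most $2L+3$ coordinates, which are covered by a chain of $L+1$ triples. Hence $g_\infty(L)\le L+1$. However, the point $x_v=\max\{k-|v_1|,0\}$ has $\|r(x)\|_\infty\le1$ and $d_\infty(x,C)=k/2$. So $\gamma_\infty=\infty$.

## 5 Linear regularity and the SECQ

In this section each $I_u$ is finite. Let $Y$ be the $\ell_1$-sum of the spaces $X_v^*$, so that $Y^*=X^\infty$. Support functions and normal cones are taken in $Y$, and we write $\rho(x)=\|r(x)\|_\infty$. The sets $C$ and $C_i$ are $w^*$-closed. Hence, for $A=C$ or $A=C_i$,
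$$d_\infty(x,A)=\sup\{\langle y,x\rangle-\sigma_A(y):y\in Y,\ \|y\|\le1\}.\tag{5.1}$$
These support functions are nonnegative. If $i\in I_u$ and $\sigma_{C_i}(y)<\infty$, then $y$ is supported in $N(u)$.

The finite sums in (1.1) must be replaced here by series. For instance, the equations $x_{v+1}=x_v/2$ on $\mathbb Z$ form an $\infty$-regular system with $C=\{0\}$. Yet the functional $x\mapsto x_0$ is not a finite combination of these equations, since it does not vanish on the unbounded solution $x_v=2^{-v}$.

**Definition 5.1.** *The system is said to have*

**(a)** *the* summable SECQ *if each $y\in\operatorname{dom}\sigma_C$ can be written as*
$$y=\sum_iy^i,\quad\text{with}\quad\sum_i\|y^i\|<\infty\quad\text{and}\quad\sigma_C(y)=\sum_i\sigma_{C_i}(y^i);\tag{5.2}$$

**(b)** *the* localized SECQ *if there are $M>0$ and $\theta\in(0,1)$, independent of $y$, such that (5.2) can always be achieved with*
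$$\sum_{i\in I_u}\|y^i\|\le M\sum_v\theta^{d(u,v)}\|y_v\|\quad\text{for every }u;\tag{5.3}$$

**(c)** *the* summable strong CHIP *if, for each $c\in C$, every $y\in N_C(c)$ is the sum of an absolutely convergent series of vectors $y^i\in N_{C_i}(c)$.*

It follows from (5.1) and (5.2) that
$$\langle y,x\rangle-\sigma_C(y)\le\Big(\sum_i\|y^i\|\Big)\rho(x)\quad\text{for all }x\in X^\infty.\tag{5.4}$$
The following theorem is a localized counterpart of the dual characterization [12, Theorem 4.1].

**Theorem 5.1.** *Suppose that $G$ has subexponential growth. Then the system is $\infty$-regular if and only if it has the localized SECQ.*

*Proof.* The localized SECQ gives $\sum_i\|y^i\|\le MS(\theta)\|y\|$. Then $\gamma_\infty\le MS(\theta)$ by (5.4) and (5.1).

Conversely, let $\gamma$ and $\theta$ be as in Theorem 3.1 with $p=\infty$. Fix $y\in\operatorname{dom}\sigma_C$ and put $\lambda_u=2\gamma\sum_v\theta^{d(u,v)}\|y_v\|$. Then $\sum_u\lambda_u<\infty$, and (3.7) gives
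$$\langle y,x\rangle-\sigma_C(y)\le\sum_u\lambda_ur_u(x)\quad\text{for all }x\in X^\infty.\tag{5.5}$$

Let $\mathcal M$ be the set of families $(y^i)$ such that, for each $u$, the vectors $y^i$ with $i\in I_u$ are supported in $N(u)$ and $\sum_{i\in I_u}\|y^i\|\le\lambda_u$. This set is convex, and it is compact in the product of the weak topologies. On $\mathcal M$ the series $\sum_iy^i$ converges uniformly in norm, so its sum is a weakly continuous map. The function $\sum_i\sigma_{C_i}(y^i)$ is lower semicontinuous. Consequently,
$$Z=\Big\{\Big(\sum_iy^i,\alpha\Big):(y^i)\in\mathcal M,\ \alpha\ge\sum_i\sigma_{C_i}(y^i)\Big\}$$
is a closed convex subset of $Y\times\mathbb R_+$.

Suppose that $(y,\sigma_C(y))\notin Z$. By separation there are $x\in X^\infty$ and $t\ge0$ such that
$$\langle y,x\rangle-t\sigma_C(y)>\sup_{(z,\alpha)\in Z}\big(\langle z,x\rangle-t\alpha\big).$$
Since $\alpha\ge0$ on $Z$, the inequality persists when $t$ is slightly increased. After scaling we may thus take $t=1$. By (5.1) applied to the sets $C_i$, the supremum is then at least $\sum_u\lambda_ur_u(x)$. This contradicts (5.5).

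Hence $y=\sum_iy^i$ for some $(y^i)\in\mathcal M$ with $\sum_i\sigma_{C_i}(y^i)\le\sigma_C(y)$. The reverse inequality holds because $C\subseteq C_i$. This proves (5.2) and (5.3). □

In general the mere existence of multipliers does not imply linear regularity. There are counterexamples even among finite systems of cones in a Euclidean space [4], for which the strong CHIP and the SECQ coincide by [12, Corollary 3.1]. The next theorem shows that one translation symmetry removes this gap.

We call a system on $\mathbb Z^n$ *invariant under $e\in\mathbb Z^n$* if $X_{v+e}=X_v$ for all $v$ and translation by $e$ carries the sets at each vertex $u$ onto the sets at $u+e$.

**Theorem 5.2.** *Let $G=\mathbb Z^n$. Suppose that*

**(a)** *the system is invariant under some $e\ne0$;*

**(b)** *$C=A+K$, where $A$ is bounded in $X^\infty$ and $K$ is a convex cone.*

*Then the summable SECQ, the localized SECQ and $\infty$-regularity are equivalent. If $C$ is bounded, they are also equivalent to the summable strong CHIP.*

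*Proof.* By Theorem 5.1, for the first assertion it suffices to show that the summable SECQ implies $\infty$-regularity. By (b), $P:=\operatorname{dom}\sigma_C$ is the negative polar of $K$ in $Y$. It is a closed convex cone, on which $\sigma_C=\sigma_A$ is continuous. The sets
$$P_M=\{y\in P:\langle y,x\rangle\le\sigma_C(y)+M\rho(x)\text{ for all }x\in X^\infty\},\qquad M\in\mathbb N,$$
are therefore closed, and they cover $P$ by (5.4). By Baire's theorem there are $M$, $\bar y\in P$ and $\delta>0$ such that $P_M$ contains every point of $P$ within distance $\delta$ of $\bar y$.

Let $T$ denote translation by $e$. Fix $y\in P$ with $\|y\|\le\delta$, $x\in X^\infty$ and $c\in C$. For every $j$ we have $\bar y+T^jy\in P_M$ and
$$\sigma_C(\bar y+T^jy)\le\sigma_C(\bar y)+\sigma_C(y).$$
Let $\varphi=\min\{1,\max\{2-d(0,\cdot)/k,0\}\}$, which has finite support. Lemma 2.1, with $0$ as the point of $C$, gives
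$$\rho(\varphi c)\le\|c\|_\infty/k,\qquad\rho(\varphi x)\le\rho(x)+\|x\|_\infty/k.$$
For large $j$, no $N(u)$ meets the supports of both $\varphi c$ and $T^j(\varphi x)$. Thus $z^j=\varphi c+T^j(\varphi x)$ satisfies $\rho(z^j)\le\max\{\rho(\varphi c),\rho(\varphi x)\}$.

Apply the inequality defining $P_M$ to $\bar y+T^jy$ and $z^j$, and let $j\to\infty$. The cross terms tend to zero because $\bar y$ and $y$ are summable. We obtain
$$\langle\bar y,\varphi c\rangle+\langle y,\varphi x\rangle\le\sigma_C(\bar y)+\sigma_C(y)+M\Big(\rho(x)+\frac{\|c\|_\infty+\|x\|_\infty}k\Big).$$
Let $k\to\infty$, and then take the supremum over $c\in C$. This gives $\langle y,x\rangle-\sigma_C(y)\le M\rho(x)$. By (5.1), $\gamma_\infty\le M/\delta$.

If $C$ is bounded, it is $w^*$-compact, so each $y\in Y$ lies in $N_C(c)$ for some $c\in C$. Let $y\in N_C(c)$ and let $y=\sum_iy^i$ be absolutely convergent. Then $\sigma_C(y)=\sum_i\langle y^i,c\rangle$. Hence the last equality in (5.2) holds if and only if $y^i\in N_{C_i}(c)$ for all $i$. This proves the second assertion. □

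*Proof of Theorem 1.3.* Theorem 3.1 gives (i)⇒(iii). The kernel bound used in Theorem 3.2(i) gives (iii)⇒(ii), and (ii)⇒(i) is trivial. By Theorems 4.1, 5.1 and 5.2 respectively, each of (iv), (v) and (vi) is equivalent to $\infty$-regularity. □

## 6 Interior-point conditions and linear convergence

We begin with a version of Theorem 1.1 for linear regularity, in which locality takes the place of finite dimension and of continuity in $i$. Let $\mathbf B$ be the closed unit ball of $X^\infty$.

**Corollary 6.1.** *Suppose that $G$ has subexponential growth and that $I$ is the disjoint union of $I'$ and $I''$, where*

**(a)** *the subfamily indexed by $I'$ has $\infty$-modulus $\gamma'<\infty$ (with $\gamma'=0$ if $I'=\emptyset$);*

**(b)** *$\delta\mathbf B\subseteq C_i$ for all $i\in I''$, for some $\delta>0$;*

**(c)** *$C\subseteq R\mathbf B$, where $R\ge\delta$.*

*Then (3.9) holds with $p=\infty$ and $\gamma=\gamma'+(1+\gamma')R/\delta$.*

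*Proof.* We use Robinson's argument [14] in the supremum norm. Let $x\in X^\infty$ and $t>\|r(x)\|_\infty$. Choose $x'\in\bigcap_{i\in I'}C_i$ with $\|x-x'\|_\infty\le\gamma't$, and put $s=(1+\gamma')t$. Then $x'\in C_i+s\mathbf B$ for all $i\in I''$. By (b) and convexity, $z=\delta x'/(\delta+s)$ belongs to $C$. Moreover,
$$\|x'-z\|_\infty=\frac s\delta\|z\|_\infty\le\frac{sR}\delta.$$
Hence $\gamma_\infty\le\gamma$, and Theorem 3.2(i) applies. □

For example, take $N$ scalar variables on $\mathbb Z^n$ and $I'=\emptyset$. Robinson's argument applied directly in the Euclidean norm gives a constant of order $\sqrt N\,R/\delta$. Corollary 6.1 gives
$$\gamma_2\le\frac{2R}\delta\Big(1+\frac{32(2n+1)R}{\delta}\Big)^{n/2},$$
whatever $N$ may be.

Suppose now that each $X_v$ is a Hilbert space and that $|I_u|\le l$ for all $u$, where $l\ge1$. For $i\in I_u$, let $P_i$ project the coordinates in $N(u)$ orthogonally onto $\widehat C_i$ and leave the others unchanged. Consider the method of simultaneous projections
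$$x^{k+1}=x^k-\tau\sum_{i\in I}(x^k-P_ix^k),\qquad\tau=\frac1{l\Delta}.\tag{6.1}$$
At each coordinate the sum has at most $1/\tau$ nonzero terms, and (6.1) maps $X^\infty$ into itself. The next theorem gives convergence uniformly over the graph, even when $x^0$ is at infinite $\ell_2$-distance from $C$.

**Theorem 6.1.** *In this setting, suppose that $G$ has subexponential growth and that the system is $p$-regular for some $p$. Put*
$$\gamma=\max\{1,\gamma_2\},\qquad\varepsilon=\frac\tau{32\gamma},\qquad\theta=\frac1{1+\varepsilon},\qquad\omega=\Big(1-\frac\tau{8\gamma^2}\Big)^{1/2}.$$
*Then, for each $x^0\in X^\infty$, the sequence (6.1) converges in $X^\infty$ to a point $\bar c\in C$, and*
$$\|x^k-\bar c\|_\infty\le\frac{4\gamma S(\theta)^{1/2}}{1-\omega}\,\omega^k\,\|r(x^0)\|_\infty.$$

*Proof.* By Theorem 3.2(i), $\gamma$ is finite. Fix $v\in V$ and let $w=\theta^{d(\cdot,v)}$. For $x\in X^\infty$, let $x^+$ be the next iterate, and write
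$$e^i=x-P_ix,\qquad E^2=\sum_uw_u^2\sum_{i\in I_u}\|e^i\|_2^2,\qquad D(x)=\inf_{c\in C}\|w(x-c)\|_2.$$
By (3.6),
$$D(x)\le2\gamma\|w\,r(x)\|_2\le2\gamma E.\tag{6.2}$$
Each vertex lies in the support of at most $1/\tau$ of the vectors $e^i$. Hence
$$\|w(x^+-x)\|_2^2\le\tau\sum_i\|we^i\|_2^2\le\tau(1+\varepsilon)^2E^2\le\tfrac54\tau E^2.\tag{6.3}$$

Let $c\in C$ and $H=\|w(x-c)\|_2$. The projection inequality gives $\langle e^i,x-c\rangle\ge\|e^i\|_2^2$. By (3.1), $|w_{u'}^2-w_u^2|\le2\varepsilon w_uw_{u'}$ for $u'\in N(u)$. These facts and the Cauchy–Schwarz inequality yield
$$\sum_i\langle w^2e^i,x-c\rangle\ge E^2-2\varepsilon\tau^{-1/2}EH.$$
Together with (6.3), this gives
$$D(x^+)^2\le H^2-\tfrac34\tau E^2+4\varepsilon\tau^{1/2}EH.$$
Let $H\downarrow D(x)$. By (6.2) and the choice of $\varepsilon$, the last term is then at most $\tau E^2/4$. Therefore
$$D(x^+)^2\le D(x)^2-\tfrac12\tau E^2\le\omega^2D(x)^2.$$

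In particular $\tau E^2\le2D(x)^2$, so (6.3) gives $\|x^+_v-x_v\|\le2D(x)$. It follows that
$$\|x^{k+1}_v-x^k_v\|\le2\omega^kD(x^0)\le4\gamma S(\theta)^{1/2}\omega^k\|r(x^0)\|_\infty.$$
This bound is uniform in $v$, and summing it proves the stated estimate. Finally, $r_v(x^k)\le(1+\varepsilon)D(x^k)\to0$ by (2.1), so the limit belongs to $C$. □

## References

[1] A. Aldroubi, A. Baskakov and I. Krishtal, *Slanted matrices, Banach frames, and sampling*, J. Funct. Anal., 255 (2008), pp. 1667-1691.

[2] H. Bauschke and J. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367-426.

[3] H. Bauschke, J. Borwein and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program., 86 (1999), pp. 135-160.

[4] H. Bauschke, J. Borwein and P. Tseng, *Bounded linear regularity, strong CHIP, and CHIP are distinct properties*, J. Convex Anal., 7 (2000), pp. 395-412.

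[5] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251-270.

[6] S. Demko, W. F. Moss and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491-499.

[7] F. Deutsch, W. Li and J. Ward, *A dual approach to constrained interpolation from a convex subset of Hilbert space*, J. Approx. Theory, 90 (1997), pp. 385-414.

[8] G. Elek, *Uniform local amenability implies Property A*, Proc. Amer. Math. Soc., 149 (2021); arXiv:1912.00806.

[9] D. Gosset and E. Mozgunov, *Local gap threshold for frustration-free spin systems*, J. Math. Phys., 57 (2016), 091901.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263-265.

[11] S. Knabe, *Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets*, J. Statist. Phys., 52 (1988), pp. 627-638.

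[12] C. Li, K. F. Ng and T. K. Pong, *The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643-665.

[13] P. W. Nowak and G. Yu, *Large Scale Geometry*, European Mathematical Society, Zürich, 2012.

[14] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271-273.

[15] J. L. Rubio de Francia, *Factorization theory and $A_p$ weights*, Amer. J. Math., 106 (1984), pp. 533-547.

[16] C. E. Shin and Q. Sun, *Stability of localized operators*, J. Funct. Anal., 256 (2009), pp. 2417-2439.

[17] C. E. Shin and Q. Sun, *Polynomial control on stability, inversion and powers of matrices on simple graphs*, J. Funct. Anal., 276 (2019), pp. 148-182.

[18] S. Shin, M. Anitescu and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156-1183.

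[19] Q. Sun, *Stability criterion for convolution-dominated infinite matrices*, Proc. Amer. Math. Soc., 138 (2010), pp. 3933-3943.

[20] Q. Sun, *Localized nonlinear functional equations and two sampling problems in signal processing*, Adv. Comput. Math., 40 (2014), pp. 415-458.

[21] R. Tessera, *Left inverses of matrices with polynomial decay*, J. Funct. Anal., 259 (2010), pp. 2793-2813.

[22] G. Yu, *The coarse Baum-Connes conjecture for spaces which admit a uniform embedding into Hilbert space*, Invent. Math., 139 (2000), pp. 201-240.

[23] X. Zhao, K. F. Ng, C. Li and J.-C. Yao, *Linear regularity and linear convergence of projection-based methods for solving convex feasibility problems*, Appl. Math. Optim., 78 (2018), pp. 613-641.
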